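# Step size decay in the gradient-type penalty method with inertial effects: counterexamples and an asymptotically sharp condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial gradient penalty method of Boţ, Csetnek and Nimana minimizes a smooth convex function over the minimizers of another one. Its convergence theorem requires $1/\lambda_{n+1}-1/\lambda_n\le 2/\alpha$, where $\lambda_n$ are the step sizes and $\alpha\in(0,1)$ is the inertial parameter. We study how far this can be relaxed when the other hypotheses are kept. The condition is redundant for $\alpha\le 2/5$, but cannot be dropped for $\alpha\ge\alpha_0$, for some $\alpha_0<1/2$. For $\alpha>1/2$, its right-hand side can be replaced by any constant, but by no sequence tending to infinity. For every $\alpha$, the condition can be weakened to $\liminf\lambda_{n+1}/\lambda_n>\alpha(1+\alpha)/2$. Periodic orbits in the plane show that this ratio is optimal to first order as $\alpha\to1$. In the same limit we determine the trade-off between the admissible length of the steps and their admissible rate of decay.

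**Key Words.** gradient method, penalization, inertial algorithm, variable step sizes, counterexample

**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

Let $f$ and $g$ be convex differentiable functions on a real Hilbert space $H$, whose gradients have Lipschitz constants $L_f$ and $L_g$. We suppose that $\min g=0$, that $C:=\operatorname{argmin}g\neq H$, and that the problem

$$\min_{x\in C}f(x)\tag{1}$$

has a nonempty solution set $\mathcal S$. Its optimal value is denoted by $f_*$. We write $g^*$ for the Fenchel conjugate of $g$, and $\sigma_C$ and $N_C$ for the support function and the normal cone of $C$.

Boţ, Csetnek and Nimana [3] combined the penalty approach of Attouch and Czarnecki [1] and Peypouquet [11] with Polyak's heavy-ball method [12] as follows.

**Algorithm 1** *Initialization: Fix $\alpha\in(0,1)$, positive sequences $\{\lambda_n\}_{n=1}^\infty$ and $\{\beta_n\}_{n=1}^\infty$, and $x_0,x_1\in H$.*

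*Iterative step: For $n\ge1$ set*
$$x_{n+1}:=x_n+\alpha(x_n-x_{n-1})-\lambda_n\nabla f(x_n)-\lambda_n\beta_n\nabla g(x_n).$$

Throughout, we use the notation
$$\Omega_n:=f+\beta_ng,\qquad L_n:=L_f+\beta_nL_g,\qquad v_n:=x_n-x_{n-1},\qquad\theta:=\frac{\alpha}{1-\alpha}.$$
We say that the algorithm *converges* if, for all $x_0,x_1$, the iterates converge weakly to a point of $\mathcal S$ and $f(x_n)\to f_*$.

Convergence is proved in [3, Theorem 11] under hypotheses inherited from the noninertial case, collected in Assumption 2 below, and two conditions on the step sizes. The first one limits their length: for some $c>1$ and the constant $K$ of Assumption 2,

$$\frac{L_n}{2}+\frac{\alpha-1}{\lambda_n}\le-(c+(1+\alpha)K)\quad\forall n\ge1.\tag{2}$$

In particular, $\lambda_nL_n<2(1-\alpha)$. The second one limits their decay:

$$\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\le\frac2\alpha\quad\forall n\ge1.\tag{3}$$

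As pointed out in [3, Remark 3], condition (3) has no counterpart for $\alpha=0$. We ask whether it reflects a real instability and how much of it is needed. Under Assumption 2 we obtain the following answers.

**(A)** For $\kappa,r>0$, replace (2) and (3) by
$$\lambda_nL_n\le\kappa(1-\alpha)\quad\text{and}\quad\frac{\lambda_n}{\lambda_{n+1}}\le1+r(1-\alpha)\quad\forall n\ge1.\tag{4}$$
For all $\alpha$ sufficiently close to $1$, the algorithm converges if $r+\kappa/4<2$, and it can cycle in $\mathbb R^2$ if $r+\kappa/4>2$ (Remark 8 and Theorem 11).

**(B)** Under (2), the bound $2/\alpha$ in (3) can be replaced by any constant. For $\alpha>1/2$ it cannot be replaced by any sequence tending to infinity, even for a quadratic problem on $\mathbb R$ (Remark 8 and Theorem 12).

**(C)** Under (2), condition (3) can be dropped if $\alpha\le2/5$. It cannot be dropped for $\alpha=1/2$, nor for slightly smaller values (Theorems 7 and 14).

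We do not determine the exact value of $\alpha$ at which (3) ceases to be redundant.

The closest earlier counterexamples concern the unconstrained heavy-ball method with *constant* parameters. Goujaud, Taylor and Dieuleveut [5] constructed cycles on regular polygons, and Pasechnyuk-Vilensky and Takáč [10] developed a general theory of worst-case rates. Hernanz [6] identified the constant $8$, which corresponds to the endpoint $r=0$ of the line in (A), and showed that the critical orbits have half the maximal curvature. We follow these works in prescribing an orbit and recovering the function by interpolation. Our orbit is a thin ellipse, and the step sizes pump energy into it as in classical parametric resonance. This produces cycles for arbitrarily small $\kappa$, well inside the range $\kappa<2$ in which constant steps are safe [4].

Variable parameters are treated in [9] under a monotonicity condition. The lower bound for parameter schedules in [8] concerns rates of convergence. The recent analysis of (1) in [2] uses constant steps and power-law regularization, with or without Nesterov's momentum.

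## 2 Convergence analysis

This section contains the positive results against which the examples will be measured.

**Assumption 2** *The data and the parameters have the following properties:*

*(I) $\inf f>-\infty$;*

*(II) for some $K>0$ one has $\beta_{n+1}-\beta_n\le K\lambda_{n+1}\beta_{n+1}$ for all $n\geq 1$;*

*(III) $\sum_{n=1}^\infty\lambda_n\beta_n\left[g^*(p/\beta_n)-\sigma_C(p/\beta_n)\right]<+\infty$ for all $p\in\operatorname{ran}N_C$;*

*(IV) $\liminf_{n\to+\infty}\lambda_n\beta_n>0$ and $\sum_{n=1}^\infty\lambda_n=+\infty$.*

In this section we suppose that Assumption 2 holds (item (I) will not be used), together with one of the conditions

$$\limsup_{n\to+\infty}\left(\alpha^2\frac{\lambda_n}{\lambda_{n+1}}+\frac{\lambda_nL_n}{2(1+\alpha)}\right)<1,\tag{5}$$

$$\alpha\le\frac25\quad\text{and}\quad\lambda_nL_n\le2(1-\alpha)\quad\forall n\ge1.\tag{6}$$

If $\Omega$ is convex with $L$-Lipschitz gradient, the descent lemma and the gradient inequality give

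$$\Omega(y)\le\Omega(y')+\langle\nabla\Omega(x),y-y'\rangle+\frac L2\|y-x\|^2\quad\forall x,y,y'\in H.\tag{7}$$

Three lemmas prepare the convergence theorem.

**Lemma 3** *The sequence $\lambda_n\beta_n$ is bounded and bounded away from zero, and $\beta_{n+1}-\beta_n$ is bounded from above. Moreover, $\beta_n\to+\infty$ and $\sum_n\lambda_n^2<+\infty$.*

**Proof.** Since $C\ne H$, we have $L_g>0$. Both (5) and (6) bound $\lambda_nL_n$, so the first statements follow from (II) and (IV).

Projecting a point of $H\setminus C$ onto $C$ gives $x\in C$ and $p\in N_C(x)\setminus\{0\}$. For $q=p/\beta_n$ we have $\sigma_C(q)=\langle q,x\rangle$ and $g(x+q/L_g)\le\|q\|^2/(2L_g)$. Hence $g^*(q)-\sigma_C(q)\ge\|q\|^2/(2L_g)$. Now (III) yields $\sum_n\beta_n^{-2}<+\infty$, which implies the remaining statements. ■

The next lemma provides two energies. Neither has to decrease, but after one step each is bounded by a convex combination of both.

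**Lemma 4** *Let $\alpha\le2/5$ and let $\Omega$ be convex with $L$-Lipschitz gradient, $L>0$. For $x,w\in H$ and $s\in[0,1]$ set*
$$u:=w-\frac{2s}{L}\nabla\Omega(x),\qquad x^+:=x+(1-\alpha)u,\qquad w^+:=\alpha u.$$
*Let $P:=\Omega(x+w)$ and $Q:=\Omega(x-w)+\frac L2\|w\|^2$, and define $P^+,Q^+$ in the same way from $(x^+,w^+)$. Then, with $s':=(1-s)\alpha+s(1-\alpha)$,*
$$P^+\le(1-s)P+sQ,\qquad Q^+\le(1-s')P+s'Q-\frac{\alpha(1-\alpha)L}{2}\|w\|^2.$$

**Proof.** After dividing $\Omega$ by $L$, we may take $L=1$. The left-hand sides are convex in $s$ and the right-hand sides are affine, so it suffices to treat $s=0$ and $s=1$.

For $s=0$ we have $P^+=P$ and $x^+-w^+=(1-\alpha)(x+w)+\alpha(x-w)$. Thus
$$Q^+\le(1-\alpha)P+\alpha Q-\frac\alpha2\|w\|^2+\frac{\alpha^2}2\|w\|^2.$$

For $s=1$ we have $\nabla\Omega(x)=(w-u)/2$. Inequality (7) with $y=x+bu$ and $y'=x-bw$ becomes
$$\Omega(x+bu)+\frac{b(1-b)}2\|u\|^2\le\Omega(x-bw)+\frac b2\|w\|^2.$$
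The choice $b=1$ gives $P^+\le Q$. For $b=1-2\alpha$ we have $x+bu=x^+-w^+$, and $b(1-b)\ge\alpha^2$ because $\alpha\le2/5$. Since $x-bw=\alpha(x+w)+(1-\alpha)(x-w)$, it follows that
$$Q^+\le\Omega(x-bw)+\frac b2\|w\|^2\le\alpha P+(1-\alpha)Q-\frac\alpha2\|w\|^2.\qquad■$$

**Lemma 5** *There exist $\tau\in[0,1]$, $\delta>0$, weights $\pi_n\in[0,1]$ and numbers $a_n$ such that, with the notation*
$$\mathcal M_nF:=(1-\pi_n)F(x_n+\tau v_n)+\pi_nF(x_n-\tau v_n),$$
*one has for all large $n$ that $\delta\beta_n\le a_n\le\beta_n/\delta$ and*
$$\mathcal M_{n+1}\Omega_n+a_{n+1}\|v_{n+1}\|^2\le\mathcal M_n\Omega_n+(a_n-\delta\beta_n)\|v_n\|^2.\tag{8}$$

**Proof.** Suppose first that (5) holds. Take $\tau=\alpha/(1+\alpha)$, $\pi_n=1$ and $y_n:=x_n-\tau v_n$. Then
$$y_{n+1}-x_n=\frac{v_{n+1}}{1+\alpha},\qquad y_{n+1}-y_n=\frac{v_{n+1}+\alpha v_n}{1+\alpha},\qquad\nabla\Omega_n(x_n)=\frac{\alpha v_n-v_{n+1}}{\lambda_n},$$
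so (7) gives
$$\Omega_n(y_{n+1})+\left(1-\frac{\lambda_nL_n}{2(1+\alpha)}\right)\frac{\|v_{n+1}\|^2}{(1+\alpha)\lambda_n}\le\Omega_n(y_n)+\frac{\alpha^2\|v_n\|^2}{(1+\alpha)\lambda_n}.$$
Condition (5) remains valid with $(1+\eta)\alpha^2$ in place of $\alpha^2$, for some $\eta>0$. By Lemma 3, the claim follows with $a_n:=(1+\eta)\alpha^2/((1+\alpha)\lambda_n)$.

Suppose now that (6) holds, and take $\tau=\theta$. The $n$-th iteration is the map of Lemma 4 with
$$\Omega=\Omega_n,\qquad L=L_n,\qquad(x,w)=(x_n,\theta v_n),\qquad s=s_n:=\frac{\lambda_nL_n}{2(1-\alpha)}.$$
As in Kolmogorov's construction of absolute probabilities for Markov chains [7], we choose $\pi_n\in[0,1]$ with
$$\pi_n=(1-\pi_{n+1})s_n+\pi_{n+1}s_n'\quad\forall n\ge1.$$
To obtain them, solve the recursion backwards from $\pi_N=0$ and let $N\to+\infty$ along a diagonal subsequence. Since $\pi_n\ge\min\{s_n,\alpha\}$, Lemma 3 gives $\inf_n\pi_n>0$.

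Let $\ell\ge0$ be an upper bound for $L_{n+1}-L_n$ and put $a_n:=\frac12\theta^2\pi_n(L_n-\ell)$. We add the inequalities of Lemma 4 with the weights $1-\pi_{n+1}$ and $\pi_{n+1}$. This bounds the left-hand side of (8) by
$$\mathcal M_n\Omega_n+\left[a_n+\frac{\theta^2}2\big(\ell-\alpha(1-\alpha)\pi_{n+1}L_n\big)\right]\|v_n\|^2.$$
The claim follows because $\beta_n\to+\infty$ and $L_n/\beta_n\to L_g>0$. ■

As in [3], we combine the energy estimate with a Fejér-type estimate and conclude by the following classical result.

**Proposition 6 (Opial Lemma)** *Let $S\subseteq H$ be nonempty. If $\|x_n-z\|$ converges for each $z\in S$ and all weak sequential cluster points of $\{x_n\}$ belong to $S$, then $\{x_n\}$ has a weak limit in $S$.*

**Theorem 7** *Under Assumption 2, each of the conditions (5) and (6) implies that Algorithm 1 converges.*

**Proof.** Fix $\bar x\in\mathcal S$ and let $\bar p:=-\nabla f(\bar x)\in N_C(\bar x)$. Set
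$$e_n:=\lambda_n\beta_n\left[g^*\!\left(\frac{2\bar p}{\beta_n}\right)-\sigma_C\!\left(\frac{2\bar p}{\beta_n}\right)\right],\qquad q_n:=2\lambda_n(f(x_n)-f_*)+\lambda_n\beta_ng(x_n)+e_n.$$
The $e_n$ are nonnegative and summable. We also have $q_n\ge0$, by the Fenchel–Young inequality and $f(x_n)-f_*\ge-\langle\bar p,x_n-\bar x\rangle$.

Let $z_n:=x_n+\theta v_n$ and
$$D_n:=\|x_n-\bar x\|^2-\alpha\|x_{n-1}-\bar x\|^2=(1-\alpha)\|z_n-\bar x\|^2-\theta\|v_n\|^2.$$
By convexity,
$$2\lambda_n(\Omega_n(x_n)-f_*)\le2\langle\alpha v_n-v_{n+1},x_n-\bar x\rangle=D_n-D_{n+1}+\|v_{n+1}\|^2+\alpha\|v_n\|^2,$$
and therefore
$$D_{n+1}-D_n+\lambda_n\beta_ng(x_n)+q_n\le\|v_{n+1}\|^2+\|v_n\|^2+e_n.\tag{9}$$

The descent lemma and $\|\nabla g(x)\|^2\le2L_gg(x)$ imply
$$g(y)\le2g(x)+L_g\|y-x\|^2\quad\forall x,y\in H.\tag{10}$$
Hence $0\le\mathcal M_{n+1}g\le2g(x_n)+4L_g\|v_{n+1}\|^2$. Put $E_n:=\mathcal M_n\Omega_n-f_*+a_n\|v_n\|^2$. By Lemmas 3 and 5, there is $M>0$ such that for large $n$
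$$E_{n+1}\le E_n-\delta\beta_n\|v_n\|^2+M\left(\lambda_n\beta_ng(x_n)+\|v_{n+1}\|^2\right).\tag{11}$$
By (9) and (11), the sequence $\Gamma_n:=E_n+2MD_n-3M\|v_n\|^2$ satisfies
$$\Gamma_{n+1}-\Gamma_n+(\delta\beta_n-5M)\|v_n\|^2+M\lambda_n\beta_ng(x_n)+2Mq_n\le2Me_n.\tag{12}$$
Since $\Omega_n(y)-f_*\ge-\|\bar p\|\|y-\bar x\|$ and $a_n\to+\infty$, we have for large $n$
$$\Gamma_n\ge2M(1-\alpha)\|z_n-\bar x\|^2+\|v_n\|^2-\|\bar p\|\big(\|z_n-\bar x\|+(1+\theta)\|v_n\|\big).$$
Thus $\Gamma_n$ is bounded from below. Summing (12), we find that $\{x_n\}$ is bounded and
$$\sum_{n=1}^\infty\left(\|v_n\|^2+g(x_n)+q_n\right)<+\infty.$$

The sequences $D_n$ and $E_n$ are bounded from below, and by (9) and (11) the positive parts of their increments are summable. Hence both converge. As $v_n\to0$, the sequence $\|x_n-\bar x\|$ converges too.

The function $f$ is Lipschitz continuous on bounded sets. Together with (10), this gives $M'>0$ such that for large $n$
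$$-M'\|v_n\|\le E_n-(f(x_n)-f_*)\le M'\|v_n\|+M'\beta_n\left(g(x_n)+\|v_n\|^2\right).$$
We have $\lambda_n(f(x_n)-f_*)\le q_n/2$, and $\sum_n\lambda_n\|v_n\|<+\infty$ by the Cauchy–Schwarz inequality. So $\lambda_nE_n$ is bounded above by a summable sequence. Since $\sum_n\lambda_n=+\infty$, we get $\lim E_n\le0$, and hence $\limsup f(x_n)\le f_*$.

As $g(x_n)\to0$, weak lower semicontinuity places every weak sequential cluster point in $\mathcal S$. Proposition 6 yields weak convergence to a point of $\mathcal S$, which in turn gives $\liminf f(x_n)\ge f_*$. ■

**Remark 8** Under Assumption 2, condition (5) holds in the following situations.

(i) Condition (4) holds with $r+\kappa/4<2$, and $\alpha$ is sufficiently close to $1$. Indeed, the expression in (5) is then at most
$$1+\left(r+\frac\kappa4-2\right)(1-\alpha)+O\big((1-\alpha)^2\big).$$

(ii) Condition (2) holds and $\liminf\lambda_{n+1}/\lambda_n>\alpha(1+\alpha)/2$. The upper limit in (5) is then smaller than $\frac{2\alpha}{1+\alpha}+\frac{1-\alpha}{1+\alpha}=1$.

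(iii) Condition (2) holds and $1/\lambda_{n+1}-1/\lambda_n\le M$ for some constant $M$. The proof of Lemma 3 gives $\lambda_n\to0$, and $\lambda_n/\lambda_{n+1}\le1+M\lambda_n$, so (ii) applies. This includes the hypotheses of [3].

## 3 Counterexamples: instability caused by varying step sizes

The following lemma turns trajectories of the heavy-ball recursion
$$x_{n+1}=x_n+\alpha(x_n-x_{n-1})-\gamma_n\nabla g(x_n)\tag{13}$$
into trajectories of Algorithm 1.

**Lemma 9** *Suppose that $L_g=1$, that $g^*$ is finite, and that $g^*(p)-\sigma_C(p)=O(\|p\|^2)$ as $p\to0$. Let $0<\underline\gamma\le\gamma_n\le\overline\gamma$ and $B\ge1$, and set*
$$f:=g,\qquad L_f:=1,\qquad\beta_n:=B+n,\qquad\lambda_n:=\frac{\gamma_n}{1+\beta_n}.$$
*Then Algorithm 1 coincides with (13), Assumption 2 holds, and*
$$\lambda_nL_n=\gamma_n,\qquad\frac{\lambda_n}{\lambda_{n+1}}\le\left(1+\frac1B\right)\frac{\gamma_n}{\gamma_{n+1}}.$$
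*If $\overline\gamma<2(1-\alpha)$ and $B$ is large enough, then (2) holds as well.*

**Proof.** We have $\underline\gamma/2\le\lambda_n\beta_n\le\overline\gamma$. This gives (II) with $K=2/\underline\gamma$, and (IV). The terms in (III) are finite and of order $O(n^{-2})$. The left-hand side of (2) equals
$$-(1+\beta_n)\left(\frac{1-\alpha}{\gamma_n}-\frac12\right),\tag{14}$$
which proves the last assertion with $c=2$. The rest is immediate. ■

The choice $f=g$ is only a convenience. To make the constraint active, one can introduce a further variable $\xi\in\mathbb R$ and add $(\xi-1)^2/2$ to $f$ and $\xi^2/2$ to $g$.

We will use the interpolation theorem of Taylor, Hendrickx and Glineur [13, Theorem 4].

**Proposition 10** *Let $\ell>0$ and let $(y_i,G_i,g_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ be finitely many triples with*
$$g_i-g_j-\langle G_j,y_i-y_j\rangle-\frac1{2\ell}\|G_i-G_j\|^2\ge0\quad\forall i,j.\tag{15}$$
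*Then some convex function with $\ell$-Lipschitz gradient has value $g_i$ and gradient $G_i$ at $y_i$ for every $i$.*

**Theorem 11** *Let $\kappa,r>0$ satisfy $r+\kappa/4>2$. For every $\alpha$ sufficiently close to $1$, there exist strongly convex data $f=g$ on $\mathbb R^2$ and parameters satisfying Assumption 2 and (4) for which Algorithm 1 has a nonconstant periodic trajectory. If $\kappa\le2$, the parameters also satisfy (2).*

**Proof.** Choose $\kappa_0\in(0,\kappa)$ and $r_0\in(0,\min\{r,2\})$ with $r_0+\kappa_0/4>2$. All integrals below are over $[0,2\pi]$.

*Step 1: the curve.* For $\varepsilon\in(0,1)$ let $X(t):=(\cos t,\varepsilon\sin t)$. Let $\chi\ge0$ be smooth and $2\pi$-periodic, with mean value $1$ and support in $[-\varepsilon,\varepsilon]+2\pi\mathbb Z$. On this support $\|X'\|^2\le2\varepsilon^2$, so
$$m:=\frac{\int\chi\|X'\|^2}{\int\|X'\|^2}\le4\varepsilon^2.$$
We fix $\varepsilon$ so small that
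$$\zeta:=\frac{2-r_0(1-m)}{2\kappa_0}\in\left(0,\frac18\right),$$
and then fix $\ell\in(8\zeta,1)$.

Let $\mu$ be a primitive of $r_0(1-\chi)$. It is periodic and $\mu'\le r_0$. Put $U:=(\mu X-X')/\kappa_0$. Since $X''=-X$, we have $\langle X,X'\rangle=-\frac12(\|X'\|^2)'$. Integration by parts gives
$$\int\langle U,X'\rangle=\frac1{\kappa_0}\int\left(\frac{\mu'}2-1\right)\|X'\|^2=-\zeta\int\|X'\|^2.\tag{16}$$
None of these objects depends on $\alpha$. The $O$-terms below are uniform in $s$, $t$ and in $\alpha$ near $1$.

*Step 2: the step sizes.* Set
$$N:=\left\lceil2\pi\sqrt{\frac{2}{\kappa_0(1-\alpha)}}\right\rceil,\quad h:=\frac{2\pi}N,\quad a:=2(1+\alpha)(1-\cos h),\quad\gamma(t):=\frac{a}{1+2h\mu(t)/\kappa_0}.$$
As $\alpha\to1$ we have $h\to0$, and both $a$ and $\kappa_0(1-\alpha)$ equal $2h^2(1+O(h))$. Using $\mu'\le r_0$, we obtain
$$\gamma(t)=\kappa_0(1-\alpha)(1+O(h)),\qquad\frac{\gamma(t)}{\gamma(t+h)}\le1+r_0(1-\alpha)(1+O(h)).\tag{17}$$
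From $X(t\pm h)=X(t)\cos h\pm X'(t)\sin h$ it follows that
$$(1+\alpha)X(t)-X(t+h)-\alpha X(t-h)=\gamma(t)\left(\frac12X(t)+hU_h(t)\right),\tag{18}$$
where
$$U_h:=\frac{\mu}{\kappa_0}X-\frac{(1-\alpha)\sin h}{ah}\left(1+\frac{2h\mu}{\kappa_0}\right)X'.$$
As $\alpha\to1$, we have $U_h\to U$ in the $C^1$ norm.

*Step 3: the function.* Define $\zeta_h$ by $\int\langle U_h,X'\rangle=-\zeta_h\int\|X'\|^2$. By (16), $\zeta_h\to\zeta$. The function $\langle U_h,X'\rangle+\zeta_h\|X'\|^2$ has mean zero, so it has a periodic primitive $\Psi_h$. The derivatives $\Psi_h''$ are uniformly bounded. Consider the $N$ triples
$$\left(X(t),\ \ \frac\ell2X(t)+hU_h(t),\ \ \frac\ell4\|X(t)\|^2+h\Psi_h(t)\right),\qquad t\in h\mathbb Z.$$
Any two distinct triples have parameters $s,t$ with $h\le|s-t|\le\pi$. The chord $\Delta:=X(s)-X(t)$ then satisfies $\frac{2\varepsilon}{\pi}|s-t|\le\|\Delta\|\le|s-t|$. Taylor's formula gives $U_h(s)-U_h(t)=O(\|\Delta\|)$ and
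$$\begin{aligned}\Psi_h(s)-\Psi_h(t)-\langle U_h(t),\Delta\rangle&=\zeta_h\|X'(t)\|^2(s-t)+O(|s-t|^2)\\&=\zeta_h\frac{\|\Delta\|^2}{s-t}+O(\|\Delta\|^2).\end{aligned}$$
The left-hand side of (15) for this pair is
$$\frac\ell4\|\Delta\|^2+h\big[\Psi_h(s)-\Psi_h(t)-\langle U_h(t),\Delta\rangle\big]-\frac1{2\ell}\left\|\frac\ell2\Delta+h(U_h(s)-U_h(t))\right\|^2.$$
Since $h\le|s-t|$, this is at least
$$\left(\frac\ell8-|\zeta_h|-O(h)\right)\|\Delta\|^2,$$
which is positive for $\alpha$ close to $1$.

Let $\tilde g$ be the function given by Proposition 10, and let $g$ be $\tilde g+\frac{1-\ell}4\|\cdot\|^2$ minus its minimal value. Then $g$ is $\frac{1-\ell}2$-strongly convex with $1$-Lipschitz gradient. In particular, $g^*(p)-\sigma_C(p)\le\|p\|^2/(1-\ell)$. Moreover,
$$\nabla g(X(t))=\frac12X(t)+hU_h(t)\quad\forall t\in h\mathbb Z.$$
By (18), the sequence $x_n:=X(nh)$ solves (13) with $\gamma_n:=\gamma(nh)$. Since $\kappa_0<\kappa$ and $r_0<r$, the conclusion follows from (17) and Lemma 9 with $B$ large. ■

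We now return to the additive form (3) of the decay condition.

**Theorem 12** *Let $\alpha\in(1/2,1)$, $H=\mathbb R$, $f(x)=(x-1)^2/2$ and $g(x)=x^2/2$. For every sequence $\omega_n\ge1$ with $\omega_n\to+\infty$, there exist parameters satisfying Assumption 2, (2), $\inf_n\lambda_{n+1}/\lambda_n>0$ and*
$$\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\le\omega_n\quad\forall n\ge1,$$
*such that the iterates are unbounded for every choice of $x_0,x_1$.*

**Proof.** We take $\lambda_n=\gamma_n/(1+\beta_n)$, so that the iteration reads
$$\begin{pmatrix}x_{n+1}\\v_{n+1}\end{pmatrix}=T_{\gamma_n}\begin{pmatrix}x_n\\v_n\end{pmatrix}+\frac{\gamma_n}{1+\beta_n}\begin{pmatrix}1\\1\end{pmatrix},\qquad T_\gamma:=\begin{pmatrix}1-\gamma&\alpha\\-\gamma&\alpha\end{pmatrix}.$$

*Step 1: an unstable pattern.* As $m\to+\infty$, the powers $T_0^m$ tend to $\Pi:=\begin{pmatrix}1&\theta\\0&0\end{pmatrix}$. The matrix $\Pi T_\gamma^2$ has rank at most one, and $e:=(1,0)$ is an eigenvector with eigenvalue $1-\gamma(2-\gamma)/(1-\alpha)$. At $\gamma=2(1-\alpha)$ this equals $1-4\alpha<-1$. We fix $\overline\gamma\in(0,2(1-\alpha))$ for which it is still below $-1$.

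For $m$ large and then $\underline\gamma\in(0,\overline\gamma)$ small, the matrix $T:=T_{\underline\gamma}^mT_{\overline\gamma}^2$ has a simple eigenvalue below $-1$ whose spectral projection does not annihilate $e$. Hence there are $\eta>0$ and $\Lambda>1$ with
$$\|T^k\xi\|\ge\eta\Lambda^k\quad\text{whenever }\|\xi-e\|\le\eta\text{ and }k\ge0.\tag{19}$$

*Step 2: the parameters.* Let $K=c=2$. By (14), there is $B\ge1$ such that (2) holds whenever $\beta_n\ge B$ and $\gamma_n\le\overline\gamma$. Put $\beta_0:=B$ and $B_j:=2^jB$. For $j=1,2,\dots$ we run a calm phase followed by a resonant phase.

- In a calm phase, $\gamma_n=\overline\gamma$ and $\beta_n=\beta_{n-1}+\overline\gamma$.
- In the $j$-th resonant phase, $\beta_n=B_j$. The values $\gamma_n$ repeat $2^j$ times the pattern of two values $\overline\gamma$ followed by $m$ values $\underline\gamma$.

The matrix $T_{\overline\gamma}$ has determinant $\alpha$ and trace in $(0,1+\alpha)$, so its spectral radius is below $1$. If a calm phase went on forever, we would therefore have $(x_n,v_n)\to0$, uniformly for bounded starting points. We would also have $\beta_n\to+\infty$ and $\sum_n\lambda_n=+\infty$. Thus the first index $n_j$ of the $j$-th resonant phase can be chosen so large that:

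(a) the preceding calm phase contributes at least $1$ to $\sum_n\lambda_n$, and $\beta_{n_j-1}\ge B_j$;

(b) $\omega_n\ge(1+B_j)/\underline\gamma$ for all $n\ge n_j-1$;

(c) $\|(x_{n_j},v_{n_j})\|\le\eta/(1+B_j)$ whenever $|x_0|,|x_1|\le j$.

*Step 3: the hypotheses.* If the index $n+1$ is calm, then $\beta_{n+1}-\beta_n=\overline\gamma\le2\lambda_{n+1}\beta_{n+1}$ and $1/\lambda_{n+1}-1/\lambda_n\le1$. If it is resonant, then $\beta_{n+1}\le\beta_n$ and $1/\lambda_{n+1}\le\omega_n$. In both cases $\lambda_{n+1}/\lambda_n\ge\underline\gamma/(2\overline\gamma)$.

Condition (IV) follows from (a) and $\lambda_n\beta_n\ge\underline\gamma/2$. Since $g^*(p)-\sigma_C(p)=p^2/2$, condition (III) reduces to $\sum_n\beta_n^{-2}<+\infty$. The $j$-th resonant phase and the calm phase after it contribute at most
$$\frac{(m+2)2^j}{B_j^2}+\frac1{\overline\gamma B_j}=O(2^{-j})$$
to this series, so (III) holds.

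*Step 4: divergence.* During the $j$-th resonant phase, $\xi_n:=e-(1+B_j)(x_n,v_n)$ satisfies $\xi_{n+1}=T_{\gamma_n}\xi_n$. If $j\ge\max\{|x_0|,|x_1|\}$, then (c) and (19) show that at the end of this phase
$$\|(x_n,v_n)\|\ge\frac{\eta\Lambda^{2^j}-1}{1+2^jB}.$$
The right-hand side tends to $+\infty$ with $j$. ■

**Remark 13** (i) The bound $2(1-\alpha)$ in (6) cannot be enlarged. For $\gamma>2(1-\alpha)$, the matrix $\Pi T_\gamma$ has the eigenvalue $1-\gamma/(1-\alpha)<-1$. Hence $T_{\underline\gamma}^mT_\gamma$ has spectral radius above $1$ for large $m$ and small $\underline\gamma>0$. Lemma 9 with $g(x)=x^2/2$ then gives unbounded iterates with $\lambda_nL_n\le\gamma$.

(ii) The mechanism of Theorem 12 is not available for $\alpha\le1/2$. Let $k:=\gamma/(1-\alpha)\in[0,2]$ and $(x^+,v^+):=T_\gamma(x,v)$. Then
$$x^++\theta v^+=(1-k)x+\theta v,\qquad x^+-\theta v^+=(1-(1-2\alpha)k)x+(1-2\alpha)\theta v.$$
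So all these matrices are nonexpansive for the norm $|x|+\theta|v|=\max|x\pm\theta v|$.

This might suggest that (3) is redundant for all $\alpha\le1/2$. A nonquadratic example shows that it is not.

**Theorem 14** *There exist $\alpha_0<1/2$ and data $f=g$ on $\mathbb R^2$ with the following property. For every $\alpha\in[\alpha_0,1/2]$ there are parameters satisfying Assumption 2, (2) and $\inf_n\lambda_{n+1}/\lambda_n>0$, and starting points $x_0=x_1$, such that $\{x_n\}$ does not converge and $f(x_n)\not\to f_*$.*

**Proof.** *Step 1: the function.* Let $e:=(1,0)$ and
$$p_1:=(-1,1),\quad p_2:=(2,-3),\quad p_3:=(3,6),\qquad(b_1,b_2,b_3):=(0,7,115).$$
Define $g:=\psi^*$, where
$$\psi(y):=\frac12\|y\|^2+\max_{1\le i\le3}\big(|\langle p_i,y\rangle|-b_i\big).$$
Since $\psi$ is even and $1$-strongly convex, $g$ is even and convex with $1$-Lipschitz gradient. We have $g^*=\psi$, $\min g=-\psi(0)=0$ and $C=\partial\psi(0)=[-p_1,p_1]$. Near the origin, $g^*-\sigma_C=\frac12\|\cdot\|^2$. So $g$ satisfies the hypotheses of Lemma 9.

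Let $V_i$ be the open set on which $\langle p_i,\cdot\rangle-b_i$ is strictly the largest of the six functions $\pm\langle p_k,\cdot\rangle-b_k$. On $V_i$ we have $\nabla\psi(y)=y+p_i$. Therefore
$$x-p_i\in V_i\quad\Longrightarrow\quad x-\nabla g(x)=p_i.\tag{20}$$
The inner products of $p_3-p_1=(4,5)$ with $p_1,p_2,p_3$ are $1,-7,42$. Those of $p_3+25e-p_2=(26,9)$ are $-17,25,132$. Hence
$$p_3-p_1\in V_1,\qquad p_3+25e-p_2\in V_2.\tag{21}$$

*Step 2: a disc.* The vectors $p_i$ span $\mathbb R^2$ and $21p_1+9p_2+p_3=0$. Thus there is $\nu>0$ with $\max_i\langle p_i,\xi\rangle\ge\nu\|\xi\|$ for all $\xi$, and
$$\min_i\|\xi-2p_i\|^2\le\|\xi\|^2-4\nu\|\xi\|+180.$$
Fix $\varrho>\max\{\sqrt{180},45/\nu\}$. The right-hand side is convex in $\|\xi\|$, and it is smaller than $\varrho^2$ when $\|\xi\|\in\{0,\varrho\}$. So there is $\varrho'<\varrho$ with
$$\min_i\|\xi-2p_i\|\le\varrho'\quad\text{whenever }\|\xi\|\le\varrho.\tag{22}$$

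Let $\mathcal D$ be the closed disc with center $Re$ and radius $\varrho$. We fix $R>25+\varrho$ so large that every $x\in\mathcal D$ satisfies
$$x-p_3\in V_3\quad\text{and}\quad p_3+\frac{25}R(x-p_3)-p_2\in V_2.\tag{23}$$
The first inclusion can be achieved because $p_3$ has the largest first coordinate among the $\pm p_k$. The second follows from (21), since $V_2$ is open.

*Step 3: three limiting schedules.* Let $\alpha=1/2$ and start (13) at $x\in\mathcal D$ with velocity zero. Apply the step sizes $\gamma$ and $\gamma'$, followed by $m$ step sizes equal to zero. As $m\to+\infty$, the velocity tends to zero and the position tends to
$$2\big(x'-\gamma'\nabla g(x')\big)-x,\qquad\text{where }x':=x-\gamma\nabla g(x)=p_3+(1-\gamma)(x-p_3).$$
By (20), (21) and (23), the choices
$$(\gamma,\gamma')=(1,1),\quad(1-25/R,\,1),\quad(1,0)$$
give the limits $2p_1-x$, $2p_2-x$ and $2p_3-x$, respectively. By (22) with $\xi=x-Re$, one of these limits is within distance $\varrho'$ of $-Re$.

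*Step 4: perturbation.* Now allow an initial velocity $v$. The position and velocity $(x'',v'')$ after the first two steps depend continuously on $(x,v)$. After the $m$ zero steps they become
$$\big(x''+(1-2^{-m})v'',\ 2^{-m}v''\big).$$
Let $W:=\{(x,v):x\in\mathcal D,\ \|v\|\le\eta\}$. If $\eta>0$ is small and then $m$ is large, every point of $W$ is sent by one of the three schedules into a fixed compact subset of the interior of $-W$.

With $m$ fixed, the final state depends continuously on the initial state, the step sizes and $\alpha$. By compactness, there are $\varepsilon\in(0,1/2)$ and $\alpha_0<1/2$ such that the final state still lies in $-W$ if $\alpha\in[\alpha_0,1/2]$ and each step size is replaced by its projection onto $[\varepsilon,1-\varepsilon]$. Since $\nabla g$ is odd, the same holds with $W$ and $-W$ interchanged.

Starting from $x_0=x_1=Re$ and concatenating such schedules, we obtain a solution of (13) that visits both $\mathcal D$ and $-\mathcal D$ infinitely often. These compact discs are disjoint from each other and from $C$. Since $1-\varepsilon<2(1-\alpha)$, Lemma 9 completes the proof. ■

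To summarize, let $\rho^*(\alpha)$ be the infimum of all $\rho\in(0,1]$ such that Assumption 2, (2) and $\lambda_{n+1}\ge\rho\lambda_n$ for all $n$ imply convergence of Algorithm 1 for every problem (1).

**Corollary 15** *One has $\rho^*(\alpha)=0$ for $0<\alpha\le2/5$ and $\rho^*(\alpha)>0$ for $\alpha_0\le\alpha<1$. Moreover, $\rho^*(\alpha)\le\alpha(1+\alpha)/2$ for all $\alpha\in(0,1)$, and*
$$\lim_{\alpha\to1}\frac{1-\rho^*(\alpha)}{1-\alpha}=\frac32.$$

**Proof.** The first sentence follows from Theorems 7, 12 and 14. The upper bound follows from Remark 8(ii), and it equals $1-\frac32(1-\alpha)+\frac12(1-\alpha)^2$. For each $r>3/2$, Theorem 11 with $\kappa=2$ gives $\rho^*(\alpha)\ge1/(1+r(1-\alpha))$ for all $\alpha$ close to $1$. Letting $r\downarrow3/2$ yields the limit. ■

Whether (3) can be dropped for $2/5<\alpha<\alpha_0$ remains open.
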